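# Monotone *B*-Spline Smoothing Without Strict Monotonicity

Claude

*Autonomous unpublished manuscript*

Monotone curves often level off, and where they do, the constraint on a fitted spline can remain active at every sample size. He and Shi (1998) obtained optimal rates for the monotone least absolute deviation quadratic spline when the true derivative is strictly positive, and conjectured that this restriction is unnecessary. We prove the conjecture and extend it to every quantile and every degree $p\ge2$, with the fit ranging over all nondecreasing splines. We assume nearly uniform knots and design points, and independent errors whose distribution functions grow linearly near the target quantile. With a suitable number of knots, the fit attains the optimal unconstrained uniform, pointwise, and $L_q$ rates for every nondecreasing curve of Hölder smoothness $0<\beta\le p+1$. A second bound shows that the constraint improves accuracy where the curve is flat. In particular, the same fit is root-$n$ consistent in the interior of a plateau.

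KEY WORDS: *B*-spline; Constraints; Lagrange multiplier; Least absolute deviation; Monotone smoothing; Quantiles; Uniform convergence.

## 1. INTRODUCTION

A curve to be estimated from noisy data often comes with some knowledge of its shape, and monotonicity is the most familiar case. Dose-response curves rise with the dose, and accumulated damage rises with age. Many such curves also have a floor, a ceiling, or a period of no change. Regression splines are a convenient way to combine monotonicity with smoothness (Ramsay 1988; Meyer 2008), and their theory should allow for these flat parts.

He and Shi (1998) fitted a nondecreasing quadratic spline by least absolute deviations. For a twice continuously differentiable median curve $g$ with $g'>0$ on the closed design interval, their Theorem 2 gives the uniform rate $(\log n/n)^{2/5}$ and, with a slightly different number of knots, an integrated squared error of order $n^{-4/5}$. Their proof shows that the unconstrained fit is eventually monotone, so that the constraint plays no role. That argument is unavailable once $g'$ has a zero, and they left this case as a conjecture.

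Later work on active constraints has dealt mainly with least squares. Meyer, Kim, and Wang (2018) obtained optimal mean square rates when the constraint does not hold strictly. The closest results in the uniform norm rest on Lipschitz properties of the map from data to spline coefficients. Shen and Wang (2011) proved such a property for penalized splines with ordered coefficients. Lebair and Shen (2015, 2018) did so for splines of order $m$ constrained in the $m$th derivative, which for monotonicity means step functions. These arguments use a quadratic loss and finitely many linear constraints. The quantile loss is not quadratic, and from degree three onward the nondecreasing splines do not form a polyhedral cone.

For unconstrained quantile splines, uniform rates were given by Portnoy (1997), He and Shi (1998), and, in much greater generality, Cattaneo, Feng, and Shigida (2025). Rearranging an unconstrained fit makes it monotone without increasing its uniform error (Chernozhukov, Fernández-Val, and Galichon 2009). The existence of a monotone estimate with the optimal rate is therefore not in question. The question is whether the constrained spline itself has that rate.

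In this article we show that it does, for every degree $p\ge2$ and every quantile, under the conditions on knots, design, and errors listed in Section 3. Our main result is a finite-sample bound on each knot interval, with sub-Gaussian tails and no lower bound on $g'$. To our knowledge, it gives the first optimal uniform rates for the fit over all nondecreasing splines of general degree with active constraints. We also show that, at interior points, the fit adapts to flatness at the rates known for isotonic regression (Wright 1981; Zhang 2002). The points excluded by the earlier theory thus include those at which the estimate is most accurate.

Section 2 defines the estimate and its approximation error. Section 3 states the results, and Section 4 applies them to three examples. The proofs are in the Appendix.

## 2. MONOTONE *B* SPLINES OF GENERAL DEGREE

Consider the model

$$y_i=g(x_i)+u_i,\qquad i=1,\dots,n, \tag{1}$$

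where $x_i\in[0,1]$, the function $g$ is continuous and nondecreasing, and the $u_i$ are independent with $\tau$th quantile zero.

Fix $p\ge2$ and knots $0=t_0<\dots<t_k=1$. Let $\mathcal S$ be the space of splines of degree $p$ on these knots with $p-1$ continuous derivatives, and let

$$\mathcal M=\{s\in\mathcal S: s'(x)\ge0\text{ for all }x\in[0,1]\}.$$

With the loss $\rho_\tau(u)=u\{\tau-1(u<0)\}$ of Koenker and Bassett (1978), the estimate $\hat g$ is any minimizer over $\mathcal M$ of

$$L(s)=\sum_{i=1}^n\rho_\tau(y_i-s(x_i)). \tag{2}$$

For $p=2$ and $\tau=1/2$, this is the linear program of He and Shi (1998). For larger $p$, the constraint has a semidefinite representation (Papp and Alizadeh 2014).

Write $\|\cdot\|$ for the supremum norm on $[0,1]$. Let $\omega_r(g,h)$ be the largest absolute $r$th difference of $g$ with step at most $h$. We measure approximation error by

$$\eta=\min_{s\in\mathcal M}\|g-s\|+\omega_{p+1}(g,1/k). \tag{3}$$

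We call $g$ *$\beta$-Hölder* if, for $m=\lceil\beta\rceil-1$, the derivative $g^{(m)}$ is Hölder continuous with exponent $\beta-m$.

To bound $\eta$ we use Corollary 2.2 of Kopotun, Leviatan, and Prymak (2008), which extends a theorem of DeVore (1977). It provides constants $\delta_p,C_p>0$ with the following property. If $0\le m\le p$, $g\in C^m$ is nondecreasing, and all knot spacings are at most $\delta_p/k'$ for a positive integer $k'$, then some $s\in\mathcal M$ has $\|g-s\|\le C_p\,k'^{-m}\omega_1(g^{(m)},1/k')$. Since also $\omega_{p+1}(g,h)\le 2^{p}h^m\omega_1(g^{(m)},h)$, knot spacings of order $1/k$ give

$$\eta=O(k^{-\beta})\quad\text{for nondecreasing $\beta$-Hölder $g$, }\ 0<\beta\le p+1. \tag{4}$$

The full cone matters here. Ordering the *B*-spline coefficients is a simpler constraint, but it limits the order of approximation (cf. de Boor and Daniel 1974). For example, with cubic splines and an odd number $k\ge3$ of equal intervals, one coefficient increment of $(x-1/2)^3$ equals $-3k^{-3}/4$. Splines with ordered coefficients therefore miss this function by at least a multiple of $k^{-3}$.

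## 3. RATES OF CONVERGENCE

We treat the knots and design points as fixed, and assume the following for some $\Lambda\ge1$.

C1. The knots satisfy $1/(\Lambda k)\le t_j-t_{j-1}\le\Lambda/k$ for all $j$.

C2. If any knot interval is cut into $2p+1$ equal pieces, each piece has at least $n/(\Lambda k)$ design points in its interior and at most $\Lambda n/k$ in its closure.

C3. The distribution function $F_i$ of $u_i$ is continuous, $F_i(0)=\tau$, and $1/\Lambda\le\{F_i(u)-\tau\}/u\le\Lambda$ for $0<|u|\le1/\Lambda$.

The assumptions of He and Shi (1998) imply these conditions for large $n$ when $k/n\to0$. The errors need not be identically distributed, and they need no moments or smooth densities.

Random designs are covered as well. Suppose the $x_i$ are sampled from a density bounded away from zero and infinity, and the assumptions on the errors hold given the design. By Chernoff's inequality, C2 then holds for a suitable $\Lambda$ except with probability $O(ke^{-cn/k})$, and the results apply conditionally.

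Below, $c$ and $C$ are positive constants that depend only on $p$ and $\Lambda$ and may change between occurrences. Let $I_j=[t_{j-1},t_j)$, with $I_k$ closed, and let $\|\cdot\|_j$ be the supremum norm on $I_j$. We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from zero and infinity.

**Theorem 1.** Assume C1–C3 and $\eta\le c$. There are an event $\mathcal E$ and random variables $Z_1,\dots,Z_k$ with

$$P(\mathcal E^c)\le Cke^{-cn/k},\qquad \max_jE\exp(cZ_j^2)\le C,$$

such that on $\mathcal E$ every minimizer of (2) over $\mathcal M$ satisfies

$$\|\hat g-g\|_j\le C\big(\eta+Z_j\sqrt{k/n}\big),\qquad j=1,\dots,k.$$

The proof studies the Lagrange multiplier of the constraint. Where the multiplier is large, the fitted spline is nearly constant, and monotonicity of the target then forces the error to be small. Where it is moderate, the error obeys a local energy inequality. These two facts together exclude a large error anywhere.

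Local energy inequalities and the "hole-filling" iteration are borrowed from elliptic regularity theory (Widman 1971). The use of a small power of a maximal function as a weight comes from harmonic analysis (Coifman and Rochberg 1980).

**Theorem 2.** Assume C1–C3 for all large $n$, with $\Lambda$ fixed. Let $g$ be nondecreasing and $\beta$-Hölder with $0<\beta\le p+1$, and let $r$ be an integer with $0\le r<\beta$. Derivatives at knots are taken from the right.

(a) If $k\asymp(n/\log n)^{1/(2\beta+1)}$, then almost surely

$$\|\hat g^{(r)}-g^{(r)}\|=O\big((\log n/n)^{(\beta-r)/(2\beta+1)}\big).$$

(b) If $k\asymp n^{1/(2\beta+1)}$, then for every $x\in[0,1]$ and $1\le q<\infty$,

$$|\hat g^{(r)}(x)-g^{(r)}(x)|+\Big(\int_0^1|\hat g^{(r)}-g^{(r)}|^q\Big)^{1/q}=O_p\big(n^{-(\beta-r)/(2\beta+1)}\big).$$

*Remark 1.* These are the optimal rates without shape constraints (Stone 1982). The case $p=\beta=q=2$, $r=0$, $\tau=1/2$ gives both conclusions of Theorem 2 of He and Shi (1998) without the assumption $g'>0$. This proves their conjecture.

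*Remark 2.* The smoothness need not be known. Let $\mathcal K$ be the set of powers of two up to $n/(\log n)^2$. Suppose that C1–C3 hold, with a common $\Lambda$, for one mesh of each size $k\in\mathcal K$, and let $\hat g_k$ be the corresponding fit. Following Lepskii (1990), take the smallest $\hat k\in\mathcal K$ such that

$$\|\hat g_{\hat k}-\hat g_k\|\le C_*\sqrt{k\log n/n}\quad\text{for all larger }k\in\mathcal K.$$

If $C_*$ is large enough in terms of $p$ and $\Lambda$, then $\hat g_{\hat k}$ has the rate in Theorem 2(a) with $r=0$, for every $0<\beta\le p+1$. Our results do not cover the information criterion and stepwise knot deletion proposed by He and Shi.

The next result shows that the effective smoothing window widens by itself where $g$ varies little.

**Theorem 3.** Assume C1–C3 and $\eta\le c$. Let $\lambda\ge1/k$, $x\in[\lambda,1-\lambda]$, and $z\ge1$, and put

$$\epsilon=\sqrt{z/(n\lambda)}+\eta\,(k\lambda)^{-3/4}.$$

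With probability at least $1-Ce^{-z}-Cke^{-cn/k}$, every minimizer of (2) over $\mathcal M$ satisfies

$$g(x-\lambda)-C\epsilon\le\hat g(x)\le g(x+\lambda)+C\epsilon .$$

The stochastic term is governed by $n\lambda$, the order of the number of observations in the window, in place of $n/k$. The window $\lambda$ appears only in the bound and is not a tuning parameter.

## 4. SOME EXAMPLES

The following are consequences of (4) and Theorem 3. In each, C1–C3 hold with $\Lambda$ fixed, $k\log n/n\to0$, and $x\in(0,1)$ is fixed.

*Example 1 (Plateau).* Let $g$ be $\beta$-Hölder, $0<\beta\le p+1$, and constant near $x$. A small fixed $\lambda$ gives

$$\hat g(x)-g(x)=O_p(n^{-1/2}+k^{-\beta-3/4}).$$

This is $O_p(n^{-1/2})$ for both choices of $k$ in Theorem 2.

*Example 2 (Stationary Point).* Take $p=2$, $k\asymp n^{1/5}$, and $g\in C^2$, as in He and Shi (1998), but let $g'(x)=0$. Monotonicity forces $g''(x)=0$, so that $g(x+\lambda)-g(x-\lambda)=o(\lambda^2)$. Taking $\lambda=R/k$ and letting first $n$ and then $R$ grow gives

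$$\hat g(x)-g(x)=o_p(n^{-2/5}).$$

If $g''$ is Lipschitz, then $\lambda=n^{-1/7}$ gives $O_p(n^{-3/7})$.

*Example 3 (Too Many Knots).* Let $g$ be Lipschitz and $k\ge n^{1/3}$. The choice $\lambda=n^{-1/3}$ gives

$$\hat g(x)-g(x)=O_p(n^{-1/3}).$$

The stochastic error of an unconstrained spline grows as $\sqrt{k/n}$. The constrained fit keeps the cube-root rate even with $k$ of order $n/(\log n)^2$.

## APPENDIX: PROOFS

Put $h=1/k$, $N=k+p$, and $u_0=1/\Lambda$, and call $I_l$ *cell $l$*. We use the following standard facts about *B* splines under C1 (de Boor 2001).

The normalized *B* splines $\pi_1,\dots,\pi_N$ are nonnegative and sum to one, and $\pi_j$ vanishes outside cells $j-p,\dots,j$. Moreover, $\pi_j'=M_{j-1}-M_j$, where $M_0=M_N=0$ and $M_1,\dots,M_{N-1}$ are the *B* splines of degree $p-1$ with unit integral. Each $M_j$ is nonnegative and vanishes outside cells $j-p+1,\dots,j$, and $\sum_jM_j\ge c/h$. Local stability of the basis and Markov's inequality give, for $v=\sum\gamma_j\pi_j$,

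$$|\gamma_j|\le C\|v\|_l\quad(l\le j\le l+p),\qquad \|v'\|_l\le Ch^{-1}\|v\|_l. \tag{A.1}$$

Let $s^*$ attain the minimum in (3). Then $\omega_{p+1}(s^*,h)\le2^{p+1}\eta$.

To avoid a preliminary consistency argument, we first study the modified objective

$$\tilde L(s)=L(s)+\tfrac12\sum_i\big(|s(x_i)-g(x_i)|-u_0\big)_+^2 .$$

It is convex, and coercive on $\mathcal S$ by C2. From now on, $s$ is any minimizer of $\tilde L$ over $\mathcal M$, and $f=s-s^*$. Define $H(u)=\operatorname{sign}(u)(|u|-u_0)_+$ and

$$\xi_l=\sup_{P,Q}\frac kn\Big|\sum_{x_i\in I_l}\big\{1(y_i<P(x_i))-F_i(P(x_i)-g(x_i))\big\}Q(x_i)\Big|,$$

where $P$ and $Q$ range over polynomials of degree at most $p$ with $\|Q\|_l\le1$.

Because the $F_i$ are continuous, with probability one no polynomial of degree at most $p$ passes through $p+2$ observations. We work on this event, on which Lemmas A.1–A.4 are deterministic.

**Lemma A.1.** There are numbers $\psi_i$ with $1(y_i<s(x_i))\le\psi_i\le1(y_i\le s(x_i))$, and finite nonnegative measures $\mu$ and $\nu$, for which the functionals

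$$\Gamma_l(v)=\frac kn\sum_{x_i\in I_l}\{\psi_i-\tau+H(s(x_i)-g(x_i))\}v(x_i),\qquad\Gamma=\sum_l\Gamma_l,$$

satisfy, for all $v\in\mathcal S$,

$$\Gamma(v)=\int v'\,d\mu,\qquad s'=0\quad\mu\text{-a.e.}, \tag{A.2}$$

$$c\|v\|_l^2\le\int_{I_l}v^2d\nu\le C\|v\|_l^2,\qquad\Big|\Gamma_l(v)-\int_{I_l}fv\,d\nu\Big|\le\varepsilon_l\|v\|_l. \tag{A.3}$$

Here $\varepsilon_l=C_0(\eta+\sqrt{k/n}+\xi_l)$, where $C_0\ge2^{p+1}$ depends only on $p$ and $\Lambda$.

*Proof.* Since $\mathcal M$ is a convex cone, $(k/n)\tilde L$ has a subgradient $\Gamma$ at $s$ with $\Gamma\ge0$ on $\mathcal M$ and $\Gamma(s)=0$. Every subgradient has the stated form.

The functionals $v\mapsto v'(x)$, $x\in[0,1]$, form a compact set and all equal one at the identity function. The convex cone they generate is therefore closed, and by separation it contains $\Gamma$. This gives $\mu$, and $\int s'd\mu=0$ completes (A.2).

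Put $e_i=s(x_i)-g(x_i)$. By C3, $F_i(e_i)-\tau+H(e_i)=a_ie_i$ for some $a_i\in[1/\Lambda,\Lambda+1]$. Let $\nu$ place mass $a_ik/n$ at $x_i$.

By C2, each cell contains at least $n/(\Lambda k)$ disjoint sets of $p+1$ design points, with one point from each odd-numbered piece. Lagrange interpolation bounds $\|v\|_l^2$ by $C$ times the sum of $v^2$ over any such set. With the upper count in C2, this proves the first part of (A.3).

Finally, $\psi_i-\tau+H(e_i)-a_if(x_i)$ equals

$$a_i(s^*-g)(x_i)+\{1(y_i<s(x_i))-F_i(e_i)\}+\{\psi_i-1(y_i<s(x_i))\}.$$

The three terms contribute at most $C\eta$, $\xi_l$, and $(p+1)k/n$, each times $\|v\|_l$. Since C2 implies $k/n\le\Lambda$, the second part follows. ∎

For $1\le j\le k$, define

$$w_j=\max_{J\ni j}\Big(|J|^{-1}\sum_{l\in J}\varepsilon_l^6\Big)^{1/6},$$

where $J$ ranges over intervals of integers in $[1,k]$. Set $w_j=w_1$ for $j<1$ and $w_j=w_k$ for $j>k$. Extending an interval that contains $i$ until it contains $j$ multiplies its size by at most $1+|i-j|$. This fact and Hölder's inequality give

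$$w_i\le(1+|i-j|)^{1/6}w_j,\qquad\sum_{l\in J}\varepsilon_l\le|J|w_j\quad(j\in J). \tag{A.4}$$

Our aim is to bound

$$D=\max\Big\{1,\ \max_l\|f\|_l/w_l\Big\}.$$

Let $m_j=\int M_j\,d\mu\ge0$, with $m_j=0$ outside $1\le j<N$. By (A.2)–(A.4),

$$|\Gamma_l(v)|\le CDw_l\|v\|_l,\qquad|m_{j-1}-m_j|\le CDw_j, \tag{A.5}$$

where the second bound uses $m_{j-1}-m_j=\Gamma(\pi_j)$.

The spline $\phi_{a,b}=\sum_{a<j\le b}\pi_j$ lies between zero and one. It vanishes outside cells $a+1-p,\dots,b$ and equals one on cells $a+1,\dots,b-p$. It satisfies $\Gamma(\phi_{a,b})=m_a-m_b$.

Given a large constant $K$, call an integer $j$ *heavy* if $m_j\ge KDw_j$, and *light* otherwise. By (A.4) and (A.5),

$$|m_j/m_l-1|\le C/K\quad\text{if $l$ is heavy and }|j-l|\le p. \tag{A.6}$$

For large $K$ these $m_j$ are positive, so every heavy $l$ satisfies $p<l<k$.

**Lemma A.2.** One can choose $K$, an integer $r_0\ge1$, and $\theta\in(0,1)$, depending only on $p$ and $\Lambda$, so that the following holds. Let $j$ be heavy, and let $a<j<b$ be the nearest light integers. Then

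$$\min(j-a,b-j)\ge c\{m_j/(Dw_j)\}^{6/7}. \tag{A.7}$$

If this minimum is at least $r_0$, then

$$\begin{aligned}
s(t_j)-s(t_{l-1})&\le CD(w_a\theta^{l-a}+w_j\theta^{b-j}),&&a+r_0\le l\le j,\\
s(t_l)-s(t_{j-1})&\le CD(w_b\theta^{b-l}+w_j\theta^{j-a}),&&j\le l\le b-r_0.
\end{aligned} \tag{A.8}$$

*Proof.* Write $s=\sum\alpha_i\pi_i$, $\Delta_i=\alpha_{i+1}-\alpha_i$, and $V_l=s(t_l)-s(t_{l-1})\ge0$. Then $s'=\sum\Delta_iM_i$. Applying (A.1) to $s-s(t_{l-1})$ gives $|\Delta_i|\le CV_l$ for $l\le i<l+p$.

Put $\mu_{il}=\int_{I_l}M_i\,d\mu$ and $\bar\mu_{il}=\int_{I_l}M_i\,dx$. Then

$$\sum_i\Delta_i\mu_{il}=0,\qquad\sum_i\Delta_i\bar\mu_{il}=V_l,\qquad\sum_l\mu_{il}=m_i,\qquad\sum_l\bar\mu_{il}=1.$$

Suppose that $l_1,\dots,l_2$ are all heavy. With inner sums over $l\le i<l+p$,

$$\sum_{l=l_1}^{l_2}V_l=\sum_{l=l_1}^{l_2}\sum_i\Delta_i\Big(\bar\mu_{il}-\frac{\mu_{il}}{m_i}\Big)+\sum_{l=l_1}^{l_2}\sum_i\Delta_i\frac{\mu_{il}}{m_i}\Big(1-\frac{m_i}{m_l}\Big).$$

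By (A.6), the second double sum is at most $C/K$ times the left side. In the first, the total coefficient of $\Delta_i$ vanishes when $l_1+p-1\le i\le l_2$. Each of the at most $2p$ remaining coefficients is bounded by one in absolute value and multiplies a $\Delta_i$ bounded by $C(V_{l_1}+V_{l_2})$. Fixing $K$ large, we obtain

$$\sum_{l=l_1}^{l_2}V_l\le C(V_{l_1}+V_{l_2}). \tag{A.9}$$

Now let $l$ be heavy, at distance $r$ from the nearest light integer, and put $E_i=\sum_{|l'-l|\le i}V_{l'}$. For $1\le i<r$, (A.9) gives $E_i\le C(E_i-E_{i-1})$. Hence

$$V_l\le\theta_0^{r-1}E_{r-1}$$

for a constant $\theta_0\in(0,1)$.

Let $T$ be the union of the cells with $|l'-l|<r$. Whitney's theorem (DeVore and Lorentz 1993, chap. 6) gives a polynomial $P$ of degree at most $p$ with

$$\sup_T|s^*-P|\le C\omega_{p+1}(s^*,|T|)\le Cr^{p+1}\omega_{p+1}(s^*,h)\le Cr^{p+1}w_l .$$

Since $\sup_T|f|\le Dr^{1/6}w_l$, we have $\sup_T|s-P|\le Cr^{p+1}Dw_l$. The oscillation of $P$ on $T$ is at most $Cr^p$ times its oscillation on $I_l$, and $E_{r-1}$ is the oscillation of $s$ on $T$. Therefore

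$$V_l\le C\theta_0^{r-1}\big(r^pV_l+r^{2p+1}Dw_l\big).$$

For $r\ge r_0$, the first term can be absorbed on the left. This leaves $V_l\le CDw_l\theta_1^r$ for a constant $\theta_1\in(\theta_0,1)$.

In the setting of the lemma, for $a+r_0\le i\le j$ we have $r=\min(i-a,b-i)\ge r_0$. Taking $\theta\in(\theta_1,1)$ and using (A.4),

$$V_i\le CD\big(w_a\theta^{i-a}+w_j\theta^{b-j}\theta^{j-i}\big).$$

Summing over $l\le i\le j$ proves the first line of (A.8). The second follows with the two ends exchanged.

Finally, (A.4) and (A.5) give

$$m_j\le KDw_b+CD\sum_{i=j+1}^bw_i\le CDw_j(b-j)^{7/6},$$

and likewise with $j-a$. This proves (A.7). ∎

**Lemma A.3.** There are constants $A_0$ and $C_1$, depending only on $p$ and $\Lambda$, such that for every $A\ge A_0$,

$$m_j\ge ADw_j\quad\Longrightarrow\quad\|f\|_j\le C_1w_j(1+DA^{-5}).$$

*Proof.* For large $A_0$, the index $j$ is heavy. Let $a$ and $b$ be as in Lemma A.2. By (A.7), both $j-a$ and $b-j$ are at least $cA^{6/7}$, which we may take to exceed $4(r_0+p)$. By (A.5), both $m_{j-1}$ and $m_{j+p}$ are at least $ADw_j/2$.

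Let $x\in I_j$ with $f(x)>0$. Put $\ell=j-a$ and $\phi=\phi_{a,j-1}$, so that

$$\Gamma(\phi)=m_a-m_{j-1}\le KDw_a-ADw_j/2 .$$

Because $s$ and $s^*$ are nondecreasing, for $y\in I_l$ with $l<j$ we have

$$f(y)\ge f(x)-\{s(t_j)-s(t_{l-1})\}.$$

On cells $a+r_0,\dots,j-1$, use this inequality with (A.3) and (A.8). On at least $\ell/2$ of these cells $\phi=1$, and $\nu(I_l)\ge c$. On the boundedly many other cells where $\phi\ne0$, use (A.5). With (A.4), the result is

$$\Gamma(\phi)\ge c\ell f(x)-CDw_a-C\ell Dw_j\theta^{b-j}-\ell w_j .$$

Comparing the two bounds and using $w_a\le2\ell^{1/6}w_j$, we find

$$cf(x)\le w_j+CDw_j\theta^{b-j}+Dw_j\,\frac{C\ell^{1/6}-A/2}{\ell}. \tag{A.10}$$

The last fraction is nonpositive unless $\ell\ge cA^6$, and in that case it is at most $CA^{-5}$. Also, $\theta^{b-j}\le CA^{-5}$. This gives the required bound on $f(x)$.

If $f(x)<0$, put $\ell=b-j$ and $\phi=\phi_{j+p,b}$. Then $\Gamma(\phi)\ge ADw_j/2-KDw_b$. For $y\in I_l$ with $l>j$, we have $f(y)\le f(x)+s(t_l)-s(t_{j-1})$. The second line of (A.8) now gives

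$$\Gamma(\phi)\le-c\ell|f(x)|+CDw_b+C\ell Dw_j\theta^{j-a}+\ell w_j .$$

Thus (A.10) holds for $|f(x)|$, with $j-a$ in place of $b-j$. ∎

**Lemma A.4.** We have $D\le C$. In particular, $\|f\|_j\le Cw_j$ for all $j$.

*Proof.* Enlarge $C_1$ if necessary so that $1/C_1$ is at most the lower constant in (A.3). Take $A\ge A_0$ so large that $\sigma=2C_1A^{-5}<1$, and suppose that $D>A^5>1$.

Choose $j_0$ with $\|f\|_{j_0}=Dw_{j_0}$. Let $J=\{a+1,\dots,b-1\}$ be the largest interval of cells containing $j_0$ on which $\|f\|_l>\sigma Dw_l$. Here $0\le a<b\le k+1$. Put $W=\max(w_a,w_b)$.

By Lemma A.3, $m_l<ADw_l$ for all $l\in J$. Then (A.5) shows that

$$m_i\le CADW\quad\text{for all $i$ within $2p$ of $a$ or $b$.} \tag{A.11}$$

Write $f=\sum\gamma_i\pi_i$. Let $a'=\max(a,1)$ and $b'=\min(b,k)$, and define

$$v=\sum_{i=a'}^{b'+p}\gamma_i\pi_i .$$

Then $v=f$ on the union $T$ of cells $a',\dots,b'$. Outside $J$, the spline $v$ can be nonzero only on those of the cells $a-p,\dots,a$ and $b,\dots,b+p$ that exist. There it involves only coefficients that (A.1) bounds by $C\|f\|_a$ or $C\|f\|_b$. By maximality of $J$,

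$$\|v\|_l\le C\sigma DW,\qquad l\notin J. \tag{A.12}$$

On $T$, (A.2) gives $v'=-(s^*)'\le0$ $\mu$-a.e. On any other cell, (A.1) and $\sum M_i\ge c/h$ give

$$\int_{I_l}|v'|\,d\mu\le C\|v\|_l\sum_{i=l}^{l+p-1}m_i .$$

Hence $\Gamma(v)\le C\sigma AD^2W^2$ by (A.11) and (A.12). Also, $\sum_{l\notin J}|\Gamma_l(v)|\le C\sigma D^2W^2$ by (A.5).

For $l\in J$, we have $\varepsilon_l\le w_l\le\|f\|_l/(2C_1)$. Thus (A.3) gives $\Gamma_l(v)=\Gamma_l(f)\ge c\|f\|_l^2$. Combining these bounds,

$$\sum_{l\in J}\|f\|_l^2\le C\sigma AD^2W^2. \tag{A.13}$$

Put $\ell=b-a\ge2$. By (A.4), $w_l\ge W\ell^{-1/6}$ on $J$. Using either the single term $j_0$ or all $\ell-1$ terms, we obtain

$$\sum_{l\in J}\|f\|_l^2\ge\tfrac12D^2W^2\ell^{-1/3}\max(1,\sigma^2\ell)\ge\tfrac12D^2W^2\sigma^{2/3}.$$

Together with (A.13), this yields $1\le CA\sigma^{1/3}\le CA^{-2/3}$, where $C$ does not depend on $A$. That is impossible for a large constant $A$, and so $D\le A^5$. ∎

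**Lemma A.5.** For all $y>0$,

$$P\big(\xi_l>C\sqrt{k/n}+y\big)\le\exp(-cy^2n/k).$$

Moreover, $w_j\le C_0(\eta+Z_j\sqrt{k/n})$ for random variables $Z_j$ with $E\exp(cZ_j^2)\le C$.

*Proof.* Expand $Q$ in monomials scaled to $I_l$. The coefficients are bounded, so to bound $E\xi_l$ it suffices to treat one fixed $Q$. The sets $\{(x,y):y<P(x)\}$ form a Vapnik–Chervonenkis class whose dimension depends only on $p$, and the cell has at most $Cn/k$ observations. Symmetrization and the entropy bound for Rademacher sums (van der Vaart and Wellner 1996, secs. 2.2, 2.3, 2.6) give $E\xi_l\le C\sqrt{k/n}$. Changing one response changes $\xi_l$ by at most $k/n$. The bounded differences inequality (McDiarmid 1989) now proves the first claim.

The variables $\zeta_l=1+\xi_l\sqrt{n/k}$ are therefore independent, with $E\exp(2c_1\zeta_l^2)\le C$ for some constant $c_1>0$. Put

$$Z_j=\max_{J\ni j}\Big(|J|^{-1}\sum_{l\in J}\zeta_l^6\Big)^{1/6}.$$

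Minkowski's inequality gives the bound on $w_j$.

The function $\Phi(u)=\exp\{(c_1^3u+8)^{1/3}\}$ is increasing and convex on $[0,\infty)$, and the variables $Y_l=\Phi(\zeta_l^6)$ have $EY_l^2\le C$. Let $J_r=\{l\in[1,k]:|l-j|<2^r\}$. An interval $J\ni j$ with $2^{r-1}<|J|\le2^r$ lies in $J_r$. By Jensen's inequality,

$$\exp(c_1Z_j^2)\le\max_{J\ni j}|J|^{-1}\sum_{l\in J}Y_l\le C+\sum_{r\ge0}2^{1-r}\Big|\sum_{l\in J_r}(Y_l-EY_l)\Big|.$$

By independence, the right side has expectation at most $C+C\sum_r2^{-r/2}$. ∎

### Proof of Theorem 1

Lemmas A.4 and A.5 give the asserted bound for every minimizer $s$ of $\tilde L$. It remains to pass from $\tilde L$ to $L$.

Choose a small constant $c_0$, and require $\eta\le c_0$. If $\sqrt{k/n}>c_0$, take $\mathcal E$ empty; the probability bound then holds for large $C$. Otherwise, let $\mathcal E=\{\max_l\xi_l\le c_0\}$, less the null set excluded earlier. Lemma A.5 gives $P(\mathcal E^c)\le Cke^{-cn/k}$.

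On $\mathcal E$ we have $w_j\le3C_0c_0$. For small $c_0$, every minimizer $s$ of $\tilde L$ therefore satisfies $\|s-g\|\le u_0/2$. The two objectives agree on $\{v:\|v-g\|<u_0\}$. Thus $s$ minimizes $L$ over $\mathcal M$ locally, and hence globally by convexity.

Let $\hat g$ be any minimizer of $L$ over $\mathcal M$. Every $v$ on the segment from $s$ to $\hat g$ minimizes $L$. If $\|v-g\|<u_0$, then $v$ also minimizes $\tilde L$, and so $\|v-g\|\le u_0/2$. By continuity, the whole segment stays within $u_0/2$ of $g$. Hence $\hat g$ minimizes $\tilde L$, and the bound applies to it. ∎

### Proof of Theorem 2 and Remark 2

On each cell, compare $\hat g$ and $g$ with the Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1\le p$. Markov's inequality, Theorem 1, and (4) give, on $\mathcal E$,

$$\|\hat g^{(r)}-g^{(r)}\|_j\le C'k^r\big(k^{-\beta}+Z_j\sqrt{k/n}\big),$$

where $C'$ may also depend on $g$. Since $P(\max_jZ_j>C\sqrt{\log n})\le Ckn^{-3}$, the Borel–Cantelli lemma proves (a). Part (b) follows because $EZ_j^q$ is bounded uniformly in $j$ and $n$.

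For Remark 2, let $k^*$ be the smallest member of $\mathcal K$ exceeding $C''(n/\log n)^{1/(2\beta+1)}$. Here $C''$ is chosen, depending on $g$, so that $\eta\le\sqrt{k\log n/n}$ for $k\ge k^*$. The same probability bounds can be summed over $\mathcal K$. They show that, almost surely for large $n$,

$$\|\hat g_k-g\|\le C\sqrt{k\log n/n}\quad\text{for all }k\ge k^*\text{ in }\mathcal K.$$

If $C_*\ge2C$, then $\hat k\le k^*$. It follows that $\|\hat g_{\hat k}-g\|\le(C_*+C)\sqrt{k^*\log n/n}$. ∎

### Proof of Theorem 3

It suffices to prove the upper bound. The lower bound follows by applying it to the data $(1-x_i,-y_i)$ at quantile $1-\tau$, since C1–C3 and $\eta$ are unchanged by this reflection.

We work on $\mathcal E$. There $s=\hat g$ minimizes $\tilde L$, the terms involving $H$ vanish, and $D\le C$. Let $x\in I_j$, and put

$$\ell=k\lambda,\qquad W=\eta+\sqrt{zk/n},$$

so that $\epsilon\ge W\ell^{-3/4}$. By Lemma A.5, we may assume that $w_j\le CW$, at a cost of $Ce^{-z}$ in probability.

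If $\ell$ is at most a fixed constant $\ell_0$, then $\|s-g\|_j\le CW$ already gives the result. So let $\ell>\ell_0$, with $\ell_0$ large. Let $j_1$ be the largest index with $t_{j_1}\le x+\lambda$. Then $c\ell\le j_1-j\le C\ell$.

Put $\kappa=A\epsilon$, where $A$ is a large constant to be chosen. We may assume $\kappa\le u_0$, because $\|s-g\|\le u_0/2$. The variables

$$U_l=\frac kn\sum_{x_i\in I_l}\{1(u_i<\kappa)-\tau\}$$

are independent, and $EU_l\ge2c_2\kappa$ for a constant $c_2>0$ by C2 and C3. By Hoeffding's lemma,

$$E\exp\{-\vartheta(U_l-c_2\kappa)\}\le1\quad\text{for }\vartheta=c\kappa n/k .$$

The products of these exponentials, taken from $l=j_1-p$ downward, form a nonnegative supermartingale. Apply its maximal inequality at level $\exp\{\vartheta c_2\kappa(j_1-j)/4\}$. Except with probability $\exp(-c\kappa^2n\lambda)\le\exp(-cA^2z)\le e^{-z}$, we obtain

$$\sum_{l=i}^{j_1-p}U_l\ge c\kappa(j_1-i)\quad\text{for all }1\le i\le j+1. \tag{A.14}$$

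Suppose now that $s(x)>g(x+\lambda)+2\kappa$. Call a cell $l\le j_1$ *high* if $s>g(x+\lambda)+\kappa$ on it. On a high cell $s-g>\kappa$, so $\Gamma_l(1)\ge U_l$. Cells $j+1,\dots,j_1$ are high.

Let $0\le a<i\le j+1$, and suppose that cells $i,\dots,j_1$ are high. Evaluate $\Gamma(\phi_{a,j_1})$, using (A.14) on cells $i,\dots,j_1-p$ and (A.4)–(A.5) on the others. Since $m_{j_1}\ge0$,

$$m_a\ge\Gamma(\phi_{a,j_1})\ge c\kappa(j_1-i)-C(i-a)W(j_1-a)^{1/6}. \tag{A.15}$$

First take $a=j$ and $i=j+1$. For large $A$, this gives $m_j\ge cAW\ell^{1/4}$, so $j$ is heavy.

Now let $a<j<b$ be the nearest light integers. By (A.7), both $j-a$ and $b-j$ are at least $c(A\ell^{1/4})^{6/7}\ge r_0$. The second term in the first line of (A.8) is then at most

$$CW(A\ell^{1/4})^{-3}\le\kappa/2 .$$

Put $n_1=j_1-a\ge c\ell$. Then $w_a\le CWn_1^{1/6}$. Hence there is an integer $R$ with $r_0\le R\le C\log n_1$ such that the first term in that line is at most $W\ell^{-3/4}/2\le\kappa/2$ whenever $l\ge a+R$.

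It follows from (A.8) that all cells from $i=\min(a+R,j+1)$ to $j_1$ are high. For large $\ell_0$, we have $j_1-i\ge n_1/2$. Since $a$ is light, $m_a\le CWn_1^{1/6}$. A second application of (A.15) gives

$$c\kappa n_1\le CWn_1^{1/6}\log n_1\le CWn_1^{1/4}.$$

Thus $\kappa\le CW\ell^{-3/4}\le C\epsilon$, where $C$ does not depend on $A$. This contradicts $\kappa=A\epsilon$ for large $A$. Therefore $s(x)\le g(x+\lambda)+2A\epsilon$. ∎
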